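# Sharp generalization bounds for variational and standard physics-informed neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed neural networks (PINNs) and variational PINNs (VPINNs) minimize the residual of a differential equation at $N$ collocation points. The unified bound of Hashimoto and Iwata for these models decays like $N^{-1/2}$, grows exponentially with the degree $r$ of the nonlinearity, and diverges as the test functions concentrate. We prove that, for their test functions and any differential operator, the test loss of every VPINN is at most a constant times its training loss, plus a term that is exponentially small in a power of $N$. The required number of points is polynomial in $r$ and polylogarithmic in the Koopman-based factor. On the $d$-dimensional cube, with test functions of radius $1/c$, accuracy $\epsilon$ and confidence $1-\delta$, we show that order $c^d(r+\log(1/\epsilon))^{3d}\log(1/\delta)$ random points are necessary and sufficient in the worst case. We also obtain sharp bounds for standard PINNs with the hyperbolic tangent activation.

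## 1 Introduction

A PINN approximates the solution of a differential equation by making the residual of a neural network small at finitely many points [1]. A VPINN first integrates the residual against test functions [2]. In both cases, one needs to know how many points guarantee that a small training loss gives a small test loss.

This question has mostly been studied for particular classes of equations. Examples are the stability-based estimates of [3], the elliptic results of [4, 5, 6], and the Navier–Stokes bounds of [7]. Their rates are algebraic in $N$. Hashimoto and Iwata [8] treated general nonlinear operators. They linearize the operator by a Taylor expansion of order $r$ and apply the Koopman-based estimates of [9, 10], in which high-rank weight matrices give a small factor $\rho$. The resulting Rademacher complexity bound has order $F\max(1,\rho)^r/\sqrt N$. It requires exponentially many points in $r$. It also excludes standard PINNs, since $F\to\infty$ as the radius $1/c$ of the test functions tends to zero.

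In this paper, we remove both restrictions and determine the optimal number of points. We use the fact that the tested residual is very smooth as a function of the collocation point, whatever the operator and the network are. Consider the test functions of [8] and random points in a cube. At a fixed confidence level and for $N\ge Cc^d\log^{3d}(ec)$, all networks simultaneously satisfy
$$\text{test loss}\le e\cdot\text{training loss}+M^2\exp\big(-\kappa (N/c^d)^{1/(3d)}\big),$$
where $M$ is a weak norm of the residual (Theorem 6). The nonlinearity and the Koopman-based factor affect the sample size only through $\log M$. We also bound the two-sided generalization gap on Lipschitz domains, and we treat standard PINNs of any depth and width (Theorem 9). Theorem 11 gives lower bounds on the cube that match up to constants in the radius, the degree, the accuracy, the confidence and the factor multiplying the training loss.

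Our method belongs to the theory of sampling inequalities. Exponential sampling inequalities in terms of the fill distance were proved in [11], and random least squares was analyzed in [12]. For analytic functions of one variable, the tradeoff between accuracy and stability is described by the Coppersmith–Rivlin inequality [13] and the impossibility theorems [14, 15]. Xu and Zhang [16] treat random points in one variable and identify the stable sampling rate up to a logarithm. We need, and prove, a multivariate version for Gevrey functions with a scale parameter and no logarithmic loss. For the lower bounds, we must also realize the extremal functions as tested residuals of bounded networks.

**Notations.** We write $|S|$ for the Lebesgue measure and $\|u\|_{C^s}=\max_{|\alpha|\le s}\sup|\partial^\alpha u|$. Degree means total degree unless stated otherwise. The constants $C,\kappa>0$ may change from line to line. They depend only on the fixed data $d,\tilde d,s,\mathcal X,Q,\mu_0,p,\gamma$ of Section 3. In particular, they do not depend on $N$, $c$, $r$ or the network.

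## 2 Preliminaries

We collect the tools and the earlier bounds used below.

### 2.1 Gevrey functions and polynomial inequalities

**Definition 1.** For $\gamma,\lambda\ge1$ and a smooth function $V$ on $Q\subset\mathbb R^d$, let
$$[V]_{\gamma,\lambda}=\sup_{\alpha}\sup_{x\in Q}\frac{|\partial^\alpha V(x)|}{\lambda^{|\alpha|}(|\alpha|!)^\gamma}.$$

On a convex set of $\ell^1$-diameter $D$, the Taylor remainder of order $K$ is at most $(\lambda D)^K(K!)^{\gamma-1}[V]_{\gamma,\lambda}$. This gives the next lemma.

**Lemma 2.** *Let $S\subset Q$ be convex, with $\ell^1$-diameter at most $1/(e\lambda K^{\gamma-1})$. Then some polynomial $P$ of degree less than $K$ satisfies $\sup_S|V-P|\le e^{-K}[V]_{\gamma,\lambda}$.*

The following are forms of the classical Nikolskii, Bernstein and Markov inequalities. Appendix A.1 verifies the constants.

**Lemma 3.** *If $P$ has degree less than $K$ and $S\subset\mathbb R^d$ is a parallelepiped, then $\sup_S|P|^2\le K^{2d}|S|^{-1}\|P\|^2_{L^2(S)}$. If $d=1$, then for all $j\ge0$, in $L^2[-1,1]$,*
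$$\|(1-x^2)^{j/2}P^{(j)}\|\le(2K)^j\|P\|,\qquad \|P^{(j)}\|\le\frac{(2K^2)^j}{j!}\|P\|.$$

### 2.2 Koopman-based Rademacher complexity bound

Let $u_\theta=v\circ W_L\circ\sigma_{L-1}\circ\cdots\circ\sigma_1\circ W_1$ have injective weight matrices, and assume the Koopman operators $K_{\sigma_l}h=h\circ\sigma_l$ are bounded. Then [10] and [8, Lemma 6] give
$$\|u_\theta\|_{L^2}\le\rho(\theta):=\frac{\|v\|\prod_{l<L}\|K_{\sigma_l}\|\,a_l}{\prod_{l\le L}|\det W_l^*W_l|^{1/4}}.\tag{1}$$
Here $a_l$ is the restriction ratio denoted by $\alpha(f_l)$ there. We use $\rho(\theta)$ only as an upper bound for $\|u_\theta\|_{L^2}$.

For an operator $\mathcal D(u)=g\circ u+\tilde{\mathcal D}(u)$ with $\tilde{\mathcal D}$ expanded to order $r$, the bound of [8, Theorem 9] on the empirical Rademacher complexity is
$$\frac F{\sqrt N}\sup_\theta B_r(\theta),\qquad B_r(\theta)^2=\sum_{i=0}^r\|u_\theta\|^{2i}+\|u_\theta\|^{2r}+\|g\circ u_\theta\|^2.\tag{2}$$
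The constant $F$ bounds the adjoint of the linearized operator applied to the test functions. The other theorems of [8] are variants of (2) and their combinations with (1).

## 3 Problem setting

Let $\mathcal X\subset\mathbb R^d$ be a bounded domain, and let $u_\theta:\mathcal X\to\mathbb R^{\tilde d}$, $\theta\in\Theta$, be any family of networks. For a possibly nonlinear equation $\mathcal D(u)=f$ of order at most $s$, assume that the residual $R_\theta=\mathcal D(u_\theta)-f$ is integrable. We take $R_\theta$ to be scalar. The events below depend only on the points, so for systems one adds the inequalities for the components.

Let $Q\subset\mathcal X$ be the closure of a Lipschitz domain. The collocation points $x_1,\dots,x_N$ are independent with law $\mu$, whose density on $Q$ lies in $[1/\mu_0,\mu_0]$.

Let $p$ be a smooth probability density supported in the closed unit ball, with $|\partial^\alpha p|\le C^{|\alpha|+1}(|\alpha|!)^\gamma$. For $c\ge1$, the test functions are $p_x(y)=c^dp(c(y-x))$. We assume they are supported in $\mathcal X$ for all $x\in Q$.

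**Example 1.** The test function of [8] is $p(y)\propto\exp(-1/(1-|y|^2))$ for $|y|<1$. It is admissible with $\gamma=2$. Indeed, put $a=1-|y|^2$. On the polydisc of radius $\kappa a$ about $y$ we have $|p|\le Ce^{-1/(2a)}$. Now apply Cauchy's estimate and $a^{-j}e^{-1/(2a)}\le2^jj!$.

The tested residual is $V_\theta(x)=\int R_\theta(y)p_x(y)\,dy$. The standard PINN is the case $c=\infty$, where $V_\theta=R_\theta$. Write $\|V\|_\mu^2=\int|V|^2d\mu$ and $\|V\|_N^2=\frac1N\sum_n|V(x_n)|^2$. The test and training losses are
$$\mathcal L(\theta)=\|V_\theta\|_\mu^2,\qquad\hat{\mathcal L}(\theta)=\|V_\theta\|_N^2.$$
We measure the size of the residual by
$$M(\theta)=\sup\Big\{\Big|\int R_\theta\varphi\Big|:\varphi\in C_c^\infty(\mathcal X),\ \|\varphi\|_{C^s}\le1\Big\}\le\|R_\theta\|_{L^1}.$$

## 4 Generalization bounds

We first compare $\|V\|_\mu$ with $\|V\|_N$ for all Gevrey functions at once. We then show that $V_\theta$ is such a function. For VPINNs the smoothness comes from the test function, and for standard PINNs it comes from the activation function.

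### 4.1 Sampling inequalities

The proofs of the next two propositions are in Appendices A.2 and A.3. In both, $\gamma,\lambda\ge1$, $k\ge1+\log\lambda$ and $0<\delta<1$.

**Proposition 4.** *Let $\mathcal N=C(\lambda k^{\gamma+1})^d$, and assume $\eta:=\sqrt{3\mathcal N\log(28\mathcal N/\delta)/N}\le1$. With probability at least $1-\delta$, every $V$ with $[V]_{\gamma,\lambda}<\infty$ satisfies*
$$\big|\|V\|_\mu^2-\|V\|_N^2\big|\le\eta\big(\|V\|_\mu^2+e^{-k}[V]_{\gamma,\lambda}^2\big).$$

On the cube, the upper bound on $\|V\|_\mu$ holds without the factor $\log\mathcal N$. Still fewer points suffice if we accept a larger factor in front of $\|V\|_N^2$. Put
$$\mathsf N_\gamma(\lambda,k,t,\delta)=\Big(\frac{\lambda k^{\gamma+1}}t\Big)^d\Big(1+\frac{\log(1/\delta)}{t^d}\Big).$$

**Proposition 5.** *Let $Q=[0,1]^d$, $1\le t\le k$ and $N\ge C\,\mathsf N_\gamma(\lambda,k,t,\delta)$. With probability at least $1-\delta$, every $V$ with $[V]_{\gamma,\lambda}<\infty$ satisfies*
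$$\|V\|_\mu^2\le e^t\|V\|_N^2+e^{-k}[V]_{\gamma,\lambda}^2.$$

### 4.2 Variational case

Derivatives of $V_\theta$ fall on the test function only. Hence
$$|\partial^\alpha V_\theta(x)|\le M(\theta)\|\partial_x^\alpha p_x\|_{C^s}\le M(\theta)\,c^{d+s+|\alpha|}C^{|\alpha|+s+1}((|\alpha|+s)!)^\gamma.$$
Since $(j+s)!\le2^{j+s}j!\,s!$, we obtain
$$[V_\theta]_{\gamma,Cc}\le Cc^{d+s}M(\theta).\tag{3}$$
We apply Propositions 4 and 5 with $\lambda=Cc$ and with a large constant multiple of $k$. This absorbs the factor $Cc^{d+s}$ and proves our main upper bound.

**Theorem 6.** *Let $\mathcal D$, $f$ and $\Theta$ be arbitrary. Let $1\le c<\infty$, $k\ge1+\log c$ and $0<\delta<1$.*

*(a) Let $\mathcal N=C(ck^{\gamma+1})^d$, and assume $\eta:=\sqrt{3\mathcal N\log(28\mathcal N/\delta)/N}\le1$. With probability at least $1-\delta$,*
$$|\mathcal L(\theta)-\hat{\mathcal L}(\theta)|\le\eta\big(\mathcal L(\theta)+e^{-k}M(\theta)^2\big)\quad\text{for all }\theta\in\Theta.$$

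*(b) Let $Q=[0,1]^d$, $1\le t\le k$ and $N\ge C\,\mathsf N_\gamma(c,k,t,\delta)$. With probability at least $1-\delta$,*
$$\mathcal L(\theta)\le e^t\hat{\mathcal L}(\theta)+e^{-k}M(\theta)^2\quad\text{for all }\theta\in\Theta.$$

No Taylor expansion of $\mathcal D$ is assumed. There is also no supremum over $\Theta$, so the bounds can be evaluated at the trained network.

For Example 1, the choice $t=1$ gives the inequality in the introduction. Taking $t=k=\kappa(N/c^d)^{1/(2d)}$ shows that, with probability at least $1-e^{-k^d}$, all networks with zero training loss satisfy
$$\mathcal L(\theta)\le M(\theta)^2\exp\big(-\kappa(N/c^d)^{1/(2d)}\big),\tag{4}$$
provided $k\ge1+\log c$.

**Remark 7.** Estimate (3) also bounds the quantity in (2) directly, and hence covers Lipschitz losses. Take arbitrary points in $Q=[0,1]^d$. Assume $M(\theta)\le\bar M$ and $|V_\theta(x_n)|\le D$; the latter is also assumed in [8, Example 1]. Let $K=\lceil C\log(2+cN(1+\bar M/D))\rceil$. By Lemma 2, a fixed space of piecewise polynomials of dimension $n_0\le C(cK^\gamma)^d$ approximates every $V_\theta$ within $D/\sqrt N$. Its empirical ball of radius $2D$ has Rademacher complexity at most $2D\sqrt{n_0/N}$. Thus $\{V_\theta\}$ has complexity at most $CD(cK^\gamma)^{d/2}/\sqrt N$.

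### 4.3 Standard PINNs

To let $c\to\infty$, we use the structure of the network. Let $\sigma_l=\tanh$ and $v=\mathrm{id}$, as in the experiments of [8], with arbitrary widths and biases. Fix $q\in\{2,\infty\}$ and put
$$\Pi_l=\prod_{j\le l}\|W_j\|_{q\to q},\qquad\Lambda(\theta)=\Big(1+\sum_{l<L}\Pi_l^2\Big)^{1/2}.$$
Holomorphic extensions of such networks were used for generalization in [17]. We need the following explicit version.

**Lemma 8.** *The network $u_\theta$ is holomorphic and $\frac43\Pi_L$-Lipschitz in the $\ell^q$ norm on $\{z\in\mathbb C^d:\|\operatorname{Im}z\|_q<1/(2\Lambda(\theta))\}$.*

Let $\mathcal X_\lambda\subset\mathbb C^d$ be the set of points at $\ell^\infty$-distance less than $1/(4d\lambda)$ from $\mathcal X$. Assume $R_\theta(x)=G(x,(\partial^\alpha u_\theta(x))_{|\alpha|\le s})$, where $G(z,w)$ is holomorphic for $z\in\mathcal X_\lambda$ and all complex $w$.

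**Theorem 9.** *Let $\lambda\ge1$ and $1\le c\le\infty$. For the networks with $\Lambda(\theta)\le\lambda$, both parts of Theorem 6 hold with $(c,\gamma,M(\theta))$ replaced by $(\lambda,1,M_\lambda(\theta))$, where*
$$M_\lambda(\theta):=\sup_{\mathcal X_\lambda}|R_\theta|\le\sup\big\{|G(z,w)|:z\in\mathcal X_\lambda,\ \|w\|_\infty\le C\lambda^s(\|u_\theta\|_{L^2}+\Pi_L)\big\}.$$

The proofs are in Appendix A.4. The bound does not depend on $c$, and the widths enter only through the operator norms. If the hidden weight matrices have orthonormal columns, then $\Lambda=\sqrt L$ for $q=2$. Thus such high-rank networks generalize as standard PINNs, with a sample size polynomial in the depth.

### 4.4 Application of Koopman-based bounds

We now bound $M(\theta)$ in terms of the network. Below, $A$ depends on $\mathcal X$ and on the size of the coefficients of $\mathcal D$, and we omit the additive term $\|f\|_{L^1}$.

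1. If $\mathcal D$ is linear with coefficients in $C^s(\overline{\mathcal X})$, integration by parts and (1) give $M\le A\rho$.
2. If $\mathcal D(u)=\sum_{|\alpha|\le s}\partial^\alpha(g_\alpha\circ u)$ with $g_\alpha$ of at most quadratic growth, they give $M\le A(1+\rho^2)$. This includes the Navier–Stokes equations in conservative form.
3. If the linearization behind (2) holds for each test function $\varphi$ with $F\le A\|\varphi\|_{C^s}$, the Cauchy–Schwarz inequality gives $M\le AB_r$.
4. Without that hypothesis, suppose the Fréchet derivatives of $\tilde{\mathcal D}$ at $0$ and its Taylor remainder are bounded on $H^s$. Then $M\le A\big((1+\|u_\theta\|_{H^s})^r+\|g\circ u_\theta\|_{L^2}\big)$.

Theorem 6(b) with $t=1$ turns each of these into a sample size.

**Corollary 10.** *Let $Q=[0,1]^d$, let $p$ be as in Example 1, and assume $M(\theta)\le\bar M$ on $\Theta$. If*
$$N\ge Cc^d\log^{3d}(ec+\bar M^2/\epsilon)\,\log(e/\delta),$$
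*then, with probability at least $1-\delta$, $\mathcal L(\theta)\le e\hat{\mathcal L}(\theta)+\epsilon$ for all $\theta\in\Theta$.*

Suppose $B_r$ and $\bar M$ have order $\rho^r$ with $\rho>1$. Making (2) smaller than $\epsilon$ takes order $F^2\rho^{2r}/\epsilon^2$ points, and $F^2\ge\|p_x\|_{L^2}^2\ge\kappa c^d$. Corollary 10 takes order $c^d(r\log\rho+\log(c/\epsilon))^{3d}$ points.

## 5 Optimality of the bounds

We show that the remaining polynomial dependence is exact. Let $\mathcal X=(-1,2)^d$, $Q=[0,1]^d$, $\tilde d=1$, $s\ge1$ and $f=0$. For an integer $r\ge1$, consider the convection term of the generalized Burgers equation,
$$\mathcal D(u)=\partial_1(u^r).$$
We use networks $u_\theta(x)=W_2\tanh(W_1x+b_1)+b_2$ of arbitrary width, in two settings.

* **(V)** VPINNs with $p$ from Example 1 and $\|u_\theta\|_{C^s(\mathcal X)}\le3$. Put $\lambda=c$ and $\gamma=2$.
* **(P)** Standard PINNs with $\|W_1\|_{\infty\to\infty}\le\lambda$, $\|W_2\|_{\infty\to\infty}\le1$ and $|b_2|\le2$. Put $\gamma=1$.

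**Theorem 11.** *There are constants $C_0,C,\kappa>0$ with the following property. Let $0<\epsilon\le1$ and $k=r+\log(1/\epsilon)$. Assume $\lambda\ge C_0$, $k\ge C_0\log\lambda$, $1\le t\le k$ and $0<\delta\le1/4$. In either setting, let $\mathcal E$ be the event that $\mathcal L(\theta)\le e^t\hat{\mathcal L}(\theta)+\epsilon$ for every network of the class.*

*(a) If $N\ge C\,\mathsf N_\gamma(\lambda,k,t,\delta)$, then $\mathbb P(\mathcal E)\ge1-\delta$.*

*(b) If $N\le\kappa\,\mathsf N_\gamma(\lambda,k,t,\delta)$, then $\mathbb P(\mathcal E)<1-\delta$.*

*(c) In setting (V), for any choice of $N\le\kappa(ck^2)^d$ points in $Q$, the class contains networks with $\mathcal L>\epsilon$ and arbitrarily small $\hat{\mathcal L}$.*

The proof is in Appendix A.5. At a fixed confidence level, the optimal numbers of points have the following orders.

| | $t=1$ | $t=k$ |
|---|---|---|
| VPINN | $c^d(r+\log\frac1\epsilon)^{3d}$ | $c^d(r+\log\frac1\epsilon)^{2d}$ |
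| PINN | $\lambda^d(r+\log\frac1\epsilon)^{2d}$ | $\lambda^d(r+\log\frac1\epsilon)^{d}$ |

By (c), no placement of the points improves the power of $N$ in (4) in the limit of vanishing training loss. The theorem also explains the divergence as $c\to\infty$ noted in [8]. The factor $c^d$ is unavoidable when only the $C^s$ norm of the network is bounded. By Theorem 9, it disappears once the layer norms are bounded.

## 6 Conclusion and limitation

We proved generalization bounds for VPINNs and PINNs whose remainder is exponentially small in a power of $N$. The cost of the nonlinearity is polynomial in its degree, and on the cube we determined the sample size up to constants.

Unlike (2), our main theorems use the squared loss, Gevrey test functions or analytic equations, and a sampling density bounded above and below. The constants grow with $d$, so the results are aimed at low-dimensional problems. As in [8], we assume exact integration and bound the interior residual loss, not the distance to the solution. The lower bound (V) constrains the norm of the network rather than the factor $\rho$. The optimal exponents for domains without corners remain open.

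## Appendix A Proofs

### A.1 Proof of Lemma 3

Let $\mathsf P_n$ be the Legendre polynomials, so that $|\mathsf P_n|\le1$ on $[-1,1]$ and $\|\mathsf P_n\|^{-2}=n+\frac12$. The first claim follows from an affine change of variables, a tensor Legendre expansion and $\sum_{n<K}(2n+1)=K^2$.

For $j\le n$, put $b_{n,j}=(n+j)!/(n-j)!\le(2n^2)^j$. We use the standard identities
$$\int_{-1}^1(1-x^2)^j\mathsf P_n^{(j)}\mathsf P_{n'}^{(j)}=b_{n,j}\int_{-1}^1\mathsf P_n\mathsf P_{n'},\qquad|\mathsf P_n^{(j)}(\pm1)|=\frac{b_{n,j}}{2^jj!}\le\frac{n^{2j}}{j!}.$$
The first gives the weighted inequality. For the last inequality, let $j\ge1$ and integrate $\int(\mathsf P_n^{(j)})^2$ by parts $j$ times. Since $\int\mathsf P_n\mathsf P_n^{(2j)}=0$, only boundary terms remain, and
$$\|\mathsf P_n^{(j)}\|^2\le2n^{4j-2}\sum_{i<j}\frac1{i!\,(2j-1-i)!}=\frac{2^{2j-1}n^{4j-2}}{(2j-1)!}.$$
As $(2j-1)!\ge j!^2$, the Cauchy–Schwarz inequality gives
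$$\|P^{(j)}\|^2\le\|P\|^2\sum_{n=1}^K(n+\tfrac12)\|\mathsf P_n^{(j)}\|^2\le\frac{4^jK^{4j}}{j!^2}\|P\|^2.\qquad\Box$$

### A.2 Proof of Proposition 4

We use regularized leverage scores, as in kernel methods [18]. Let $\mathcal H$ be the separable Hilbert space with norm
$$\|V\|_{\mathcal H}^2=\sum_\alpha\frac{\|\partial^\alpha V\|_{L^2(Q)}^2}{(2\lambda)^{2|\alpha|}(|\alpha|!)^{2\gamma}}\le C_1[V]_{\gamma,\lambda}^2.$$
The embedding $H^d(Q)\subset C(Q)$ gives $[V]_{\gamma,\lambda'}\le C\lambda^d\|V\|_{\mathcal H}$ with $\lambda'=2^{\gamma+1}\lambda$.

By the cone condition, each $x\in Q$ lies in a parallelepiped $S\subset Q$ to which Lemma 2 applies with $\lambda'$, and such that $|S|\ge\kappa(\lambda K^{\gamma-1})^{-d}$. Lemmas 2 and 3 yield
$$|V(x)|^2\le C(\lambda K^{\gamma+1})^d\big(\|V\|_\mu^2+\lambda^{2d}e^{-2K}\|V\|_{\mathcal H}^2\big).$$
Take $K=\lceil C_2k\rceil$ with $C_2$ large. Then $|V(x)|^2\le\mathcal N\|V\|_*^2$, where $\mathcal N\ge1$ and
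$$\|V\|_*^2=\|V\|_\mu^2+C_1^{-1}e^{-k}\|V\|_{\mathcal H}^2.$$
Let $Y_x$ represent evaluation at $x$ in this equivalent Hilbert norm, and let $\Sigma=\int Y_x\otimes Y_x\,d\mu$. Then $\|Y_x\|_*^2\le\mathcal N$, $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le\mathcal N$. The centered operators $X_n=Y_{x_n}\otimes Y_{x_n}-\Sigma$ satisfy $\|X_n\|\le\mathcal N$ and $\mathbb EX_n^2\preceq\mathcal N\Sigma$.

We apply [19, Theorem 3.1 and Section 3.2]. For independent centered self-adjoint Hilbert–Schmidt operators with $\|X_n\|\le U$, put $T=\sum\mathbb EX_n^2$. If $y^2\ge\|T\|+Uy/3$, that result states
$$\mathbb P\Big(\Big\|\sum X_n\Big\|>y\Big)\le14\,\frac{\operatorname{tr}T}{\|T\|}\exp\Big(-\frac{y^2/2}{\|T\|+Uy/3}\Big).$$
Adjoin to each $X_n$ an independent one-dimensional block $\pm\sqrt{\mathcal N}$ with a uniform sign. This cannot decrease the norm of the sum, and it gives $\|T\|=N\mathcal N$ and $\operatorname{tr}T/\|T\|\le2\mathcal N$. For $y=N\eta$, the probability is at most $28\mathcal Ne^{-3N\eta^2/(8\mathcal N)}\le\delta$. Outside this event, $|\|V\|_N^2-\|V\|_\mu^2|\le\eta\|V\|_*^2$ for all $V\in\mathcal H$. $\Box$

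### A.3 Proof of Proposition 5

We begin with a local estimate based on the small-ball method [20]. Put $A=4(8d\mu_0^2)^2$, and let $N_S$ be the number of sample points in $S$.

**Lemma 12.** *Let $S\subset Q$ be a box with $N\mu(S)\ge Cm^d$. With probability at least $1-3e^{-N\mu(S)/50}$, we have $N_S\le2N\mu(S)$, and every polynomial $T$ of degree less than $m$ satisfies*
$$\mu(S)\sup_S|T|^2\le\frac54A^{m-1}\frac1N\sum_{x_n\in S}T(x_n)^2.$$

*Proof.* By Chernoff's bound, $\frac45N\mu(S)\le N_S\le2N\mu(S)$ except with probability $2e^{-N\mu(S)/50}$. This settles the case $m=1$.

Let $m\ge2$. The Remez inequality of [21] states that $\sup_S|T|\le(4d|S|/|E|)^{m-1}\sup_E|T|$ for measurable $E\subset S$. Hence the set
$$E_T=\{x\in S:|T(x)|<(8d\mu_0^2)^{1-m}\sup\nolimits_S|T|\}$$
satisfies $|E_T|\le|S|/(2\mu_0^2)$, and so $\mu(E_T\mid S)\le1/2$.

The sets $E_T$ are sublevel sets of polynomials of degree less than $2m$, so their VC dimension is at most $Cm^d$. Given $N_S$, the VC and McDiarmid inequalities bound the uniform deviation of their empirical frequencies by $C\sqrt{m^d/N_S}+1/8\le1/4$, except with probability $e^{-N_S/32}$. Then, for every $T$, at least $N_S/4$ points lie in $S\setminus E_T$. This gives the claim. $\Box$

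Write $[V]=[V]_{\gamma,\lambda}$. With constants $B,C_1\ge2$ to be fixed in Step 4, set
$$m=1+\Big\lfloor\frac{t-1}{\log A}\Big\rfloor,\quad K=\lceil C_1k\rceil,\quad\frac1\ell=\lceil3de\lambda K^{\gamma-1}\rceil,\quad J=\Big\lceil\frac{BK}m\Big\rceil,\quad h=\frac\ell{J^2}.$$
Then $\kappa t\le m\le t$, $A^{m-1}\le e^{t-1}$ and $h\asymp t^2/(\lambda k^{\gamma+1})$.

**Step 1: a graded partition.** Divide $[0,1]$ into coarse intervals of length $\ell$. Subdivide $[0,\ell]$ at the points $hi^2$, $0\le i\le J$, and subdivide $[1-\ell,1]$ symmetrically. Subdivide every other coarse interval into $J$ equal parts. Let $w(x)$ be the length of the fine interval containing $x$.

For a coarse interval $I$, let $I^*=[y_-,y_+]$ be its union with its neighbors in $[0,1]$. For $x\in I$,
$$w(x)\le\frac2J\sqrt{(x-y_-)(y_+-x)}+\frac\ell{J^2}.\tag{5}$$
Indeed, for an interior $I$ we have $w=\ell/J$, and the root is at least $\ell$. On the $i$th fine interval from an endpoint we have $w=(2i-1)h$, and the root is at least $\ell(i-1)/J$.

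We call products of coarse intervals cells $\Delta$, with enlargements $\Delta^*=\prod I^*$. We call products of fine intervals boxes $S$.

**Step 2: approximation with small relative error.** Let $P$ be univariate of degree less than $K$. By (5), Lemma 3 rescaled to $I^*$, and $K/J\le m/B$,
$$\frac{\|w^jP^{(j)}\|_{L^2(I)}}{j!}\le\Big[\frac{(8K/J)^j}{j!}+\Big(\frac{(2K/J)^j}{j!}\Big)^2\Big]\|P\|_{L^2(I^*)}\le2e^{8m}B^{-j}\|P\|_{L^2(I^*)}.\tag{6}$$
Lemma 2 provides $P_\Delta$ of degree less than $K$ with $|V-P_\Delta|\le e^{-K}[V]$ on $\Delta^*$. Define
$$g_\Delta(x)=\sum_{|\alpha|\ge m}\frac{|\partial^\alpha P_\Delta(x)|}{\alpha!}\prod_iw(x_i)^{\alpha_i}.$$
Apply (6) in each variable and use $\sum_{|\alpha|\ge m}B^{-|\alpha|}\le2^d(2/B)^m$. This gives
$$\|g_\Delta\|_{L^2(\Delta)}\le(C/B)^m\|P_\Delta\|_{L^2(\Delta^*)}.$$

In each box $S\subset\Delta$, choose a point where $g_\Delta^2$ is at most its mean over $S$. Let $T_S$ be the Taylor polynomial of $P_\Delta$ of degree less than $m$ at that point. Then $|S|\sup_S|P_\Delta-T_S|^2\le\int_Sg_\Delta^2$. The sets $\Delta^*$ overlap at most $3^d$ times. Hence, for $B$ large,
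$$E:=\Big(\sum_S\mu(S)\sup_S|V-T_S|^2\Big)^{1/2}\le(C/B)^m\|V\|_\mu+Ce^{-K}[V],\tag{7}$$
where $C$ does not depend on $B$ or $C_1$.

**Step 3: Lemma 12 holds on all boxes.** Put $z=Nh^d/(50d\mu_0)$. The assumption on $N$ gives $z\ge C_2(m^d+\log(1/\delta))$, where $C_2$ can be made as large as we wish after $B$ and $C_1$ are fixed.

Each fine interval has length $h\nu$ with $\nu\ge1$. The two boundary coarse intervals each contribute the values $\nu=2i-1$, $1\le i\le J$. At most $J/\ell$ further intervals have $\nu=J$. A box with sides $h\nu_1,\dots,h\nu_d$ satisfies $N\mu(S)/50\ge z\sum_i\nu_i$, because $d\prod_i\nu_i\ge\sum_i\nu_i$. So Lemma 12 applies to every box, and the total failure probability is at most
$$3\big(3e^{-z}+(J/\ell)e^{-zJ}\big)^d.$$
Since $k\ge1+\log\lambda$, we have $\log(J/\ell)\le Ck$, whereas $zJ\ge C_2k$. For large $C_2$, it follows that $(J/\ell)e^{-zJ}\le e^{-zJ/2}\le e^{-z}$. The failure probability is therefore at most $3(4e^{-z})^d\le\delta$. The good event does not depend on $V$.

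**Step 4: absorption.** Let $T=\sum_ST_S\mathbf 1_S$ and $\Gamma^2=\frac54A^{m-1}$. On the good event, $\|T\|_\mu\le\Gamma\|T\|_N$ and $\|V-T\|_N\le\sqrt2E$. Also $\|V-T\|_\mu\le E$. Hence
$$\|V\|_\mu\le\Gamma\|V\|_N+3\Gamma E.$$
With $C$ from (7), fix $B$ so that $3\Gamma(C/B)^m\le1/10$ for all $m\ge1$. Since $\Gamma\le e^{k/2}$, we can fix $C_1$ so that $3\Gamma Ce^{-K}\le e^{-k/2}/2$. Then
$$\tfrac9{10}\|V\|_\mu\le\Gamma\|V\|_N+\tfrac12e^{-k/2}[V].$$
Square this using $(x+y)^2\le\frac32x^2+3y^2$. The proposition follows from $\frac{100}{81}\cdot\frac{15}8<e$ and $\frac{100}{81}\cdot\frac34<1$. $\Box$

### A.4 Proofs of Lemma 8 and Theorem 9

For $0\le l<L$, let $S_l=4\Lambda^2-\sum_{j=1}^l\Pi_j^2\ge3\Lambda^2$. For $1\le l<L$, let $y_l=\Pi_l/\sqrt{S_{l-1}}<1$, so that $1-y_l^2=S_l/S_{l-1}$. For real $a$ and $|b|\le y_l$,
$$|\operatorname{Im}\tanh(a+ib)|\le|\tan b|\le\frac{|b|}{\sqrt{1-y_l^2}},\qquad|\tanh'(a+ib)|\le\frac1{\cos^2b}\le\frac{S_{l-1}}{S_l}.$$
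By the first inequality and induction, the imaginary part of the $l$th pre-activation has $\ell^q$ norm at most $y_l$. So no pole is met. By the second, the Jacobian has norm at most $\Pi_LS_0/S_{L-1}\le\frac43\Pi_L$. The tube is convex, and Lemma 8 follows.

Some point of $\mathcal X$ has $|u_\theta|\le|\mathcal X|^{-1/2}\|u_\theta\|_{L^2}$. By Lemma 8, $|u_\theta|\le C(\|u_\theta\|_{L^2}+\Pi_L)$ on $\mathcal X_{\lambda/2}$. Cauchy's estimate bounds the derivatives of order at most $s$ on $\mathcal X_\lambda$, which gives the stated bound for $M_\lambda$.

A second application of Cauchy's estimate gives $|\partial^\alpha R_\theta|\le\alpha!\,(4d\lambda)^{|\alpha|}M_\lambda$ on $\mathcal X$. Convolution with a probability density preserves this bound, so $[V_\theta]_{1,4d\lambda}\le M_\lambda$ for every $c\le\infty$. Now apply Propositions 4 and 5 with a constant multiple of $k$. $\Box$

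### A.5 Proof of Theorem 11

For the lower bounds, we have to invert convolution with the test function of Example 1. We need the asymptotics of $\hat p(\zeta)=\int p(y)e^{-i\zeta\cdot y}dy$. The one-dimensional saddle-point computation appears in [22].

**Lemma 13.** *We have $\hat p(\zeta)=\Phi(\sqrt{\zeta\cdot\zeta})$ for an even entire function $\Phi$. There are $A_1>0$ and $\vartheta\in\mathbb R$ such that, as $\omega\to\infty$ and uniformly for $|\eta|\le2$,*
$$\Phi(\omega+i\eta)=A_1\omega^{-d/2-1/4}e^{-\sqrt\omega}\big(\cos(\omega+i\eta-\sqrt\omega+\vartheta)+o(1)\big).$$

*Proof.* By radial symmetry and analytic continuation, the first claim holds with $\Phi(z)=\int_{-1}^1p_1(x)e^{-izx}dx$, where $p_1$ is the marginal of $p$. With $a=1-x^2$, we have $p_1(x)=e^{-1/a}a^{d-1}H(a)$. Here $H$ is constant if $d=1$. If $d\ge2$, polar coordinates in $y'\in\mathbb R^{d-1}$ and the substitution $1/(a-|y'|^2)=1/a+w$ give
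$$H(a)=C\int_0^\infty e^{-w}w^{(d-3)/2}(1+aw)^{-(d+1)/2}dw.$$
This function is holomorphic for $\operatorname{Re}a>0$, is bounded and continuous for $\operatorname{Re}a\ge0$, and has $H(0)>0$. We may therefore move the contour to the two segments $-1\to-i\to1$.

Let $z=\omega+i\eta$ and $b=e^{-i\pi/4}$. On the right segment, put $x=1-\bar bv$, so that $1/a=b/(2v)+1/(2(1+x))$. This segment contributes
$$e^{-iz}\int_0^{\sqrt2}v^{d-1}A(v,\eta)\,e^{-b(\omega v+1/(2v))}dv,$$
where $A$ is continuous and $A(0,\eta)=A_0\ne0$ does not depend on $\eta$. Put $T=\sqrt{2\omega}$ and $v=T^{-1}e^{y/\sqrt T}$. The exponent becomes $-bT\cosh(y/\sqrt T)$. By dominated convergence, the contribution equals
$$e^{-iz-bT}T^{-d-1/2}\big(A_0\sqrt{2\pi/b}+o(1)\big),\qquad bT=(1-i)\sqrt\omega.$$
The contribution of the left segment at $z$ is the complex conjugate of that of the right segment at $\bar z$. Adding the two proves the lemma. $\Box$

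**Part (a).** In (V), integration by parts gives $M(\theta)\le3^{d+r}$. In (P), $\Lambda\le2\lambda$ for $q=\infty$. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, we have $|u_\theta|\le3$ on $\mathcal X_\lambda$. Hence $M_{2\lambda}(\theta)\le8d\lambda3^r$. Apply part (b) of Theorems 6 and 9 with $Ck$ in place of $k$.

**Part (b).** We choose a small constant $\kappa_0\le1$, then a large constant $B$, then $C_0$, and finally $\kappa$. Below, $C$ is independent of these choices. Put
$$K=\lfloor\kappa_0k\rfloor,\quad m=\min(K,\lceil t\rceil),\quad h=\frac{m^2}{\lambda K^{\gamma+1}},\quad S_0=[0,Bh]^d.$$
For large $C_0$, the integer $K$ is as large as we need, and
$$K\ge\log\lambda,\quad\kappa_0t/2\le m\le2t,\quad e^{-CK}\le h\le1/\lambda,\quad S_0\subset Q,\quad\mu(S_0)\le1/2.$$

*Step 1: a sparsely sampled corner.* For small $\kappa$, we have $N\mu(S_0)\le(m^d+\log(1/\delta))/8$. If $N\mu(S_0)\le m^d/4$, then $N_{S_0}<m^d$ with probability at least $3/4$. Otherwise $N\mu(S_0)\le\frac14\log(1/\delta)$, and $S_0$ is empty with probability at least $e^{-2N\mu(S_0)}\ge\sqrt\delta$. In both cases, $\mathbb P(N_{S_0}<m^d)\ge2\delta$.

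Let $U(x)=\prod_i(1+|x_i|/h)^{-2m}$. Then $\int_QU\le h^d$, and $U\le B^{-2m}$ on $Q\setminus S_0$. Condition on which points fall in $S_0$ and apply Markov's inequality. With probability at least $\frac34\cdot2\delta>\delta$,
$$N_{S_0}<m^d,\qquad\frac1N\sum_{x_n\notin S_0}U(x_n)^2\le8\mu_0B^{-2m}h^d.\tag{8}$$
Fix such a sample. It suffices to find a network with
$$\mathcal L\ge4^re^{-CK},\qquad e^t\hat{\mathcal L}\le\mathcal L/4.\tag{9}$$
Indeed, if $\kappa_0\le1/(2C)$, then $\mathcal L\ge e^{r-k/2}=\epsilon e^{k/2}\ge4\epsilon$, and $\mathcal E$ fails.

*Step 2: a band-limited function that is small on the sample.* Let $\beta=m/K\le1$ and
$$\phi(y)=\frac{\sin^2\sqrt{y+\beta^2y^2}}{y+\beta^2y^2}.$$
This function is entire of exponential type $2\beta$. It satisfies
$$\phi\ge\tfrac25\ \text{ on }[0,1],\qquad0\le\phi\le\frac2{1+y}\ \text{ on }[0,\infty),\qquad|\phi|\le\frac{e^{C/\beta}}{1+|y|}\ \text{ on }\mathbb R.$$
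For the last bound, note that $y+\beta^2y^2\ge-1/(4\beta^2)$, so $|\phi|\le e^{1/\beta}$ on $\mathbb R$. For $|y|\ge2/\beta^2$ we have $y+\beta^2y^2\ge|y|$, so $|\phi|\le1/|y|$.

By (8), there is a real polynomial $P$, of degree less than $m$ in each variable, with $\|P\|_{L^2([0,1]^d)}=1$ and $P(x_n/h)=0$ for all $x_n\in S_0$. Its Legendre expansion gives $|P(y)|\le C^m\prod_i(1+|y_i|)^m$. Define
$$\Psi(x)=P(x/h)\prod_i\phi(x_i/h)^{3m}.$$
Then $|\Psi|\le C^mU$ on $Q$, $|\Psi|\le e^{CK}U$ on $\mathbb R^d$, and $\int_{[0,h]^d}\Psi^2\ge C^{-m}h^d$. By the Paley–Wiener theorem, $\hat\Psi$ is supported in $[-\Omega,\Omega]^d$, where $\Omega=6m\beta/h=6\lambda K^\gamma$. Also $\|\hat\Psi\|_{L^1}\le(2\Omega)^d\|\Psi\|_{L^1}\le e^{CK}$.

Let $\tau=\lambda$ in (V) and $\tau=0$ in (P). Let $Y$ be the real or the imaginary part of $e^{(2i\Omega-\tau)x_1}\Psi(x)$, whichever has the larger $\mu$-norm. The factor $e^{-\tau x_1}$ is at most $1$ on $Q$ and at least $1/e$ on $[0,h]^d$. Thus (8) gives $\|Y\|_N\le(C/B)^m\|Y\|_\mu$. For large $B$,
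$$\|Y\|_\mu\ge e^{-CK},\qquad\|Y\|_N\le e^{-t-5}\|Y\|_\mu.\tag{10}$$
Moreover,
$$Y(x)=\operatorname{Re}\int e^{i\zeta\cdot x}\,d\nu(\xi),\qquad\zeta=\xi+i\tau e_1,\tag{11}$$
where the complex measure $\nu$ has total variation at most $e^{CK}$ and is supported in $2\Omega e_1+[-\Omega,\Omega]^d$.

*Step 3: realization in setting (V).* On the support of $\nu$, we have $|\xi|/\lambda\asymp K^2$ and $\xi_1/|\xi|\ge1/(3\sqrt d)$. Furthermore,
$$\sqrt{\zeta\cdot\zeta}/\lambda=|\xi|/\lambda+i\xi_1/|\xi|+O(K^{-2}).$$
Since $|\cos(x+i\eta)|\ge\sinh|\eta|$, Lemma 13 gives $|\hat p(\zeta/\lambda)|\ge e^{-CK}$. In other words, the damping factor has moved the frequencies away from the zeros of $\hat p$.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put
$$w(x)=\chi(\lambda x_1)\operatorname{Re}\int\frac{e^{i\zeta\cdot x}}{i\zeta_1\,\hat p(\zeta/\lambda)}\,d\nu(\xi).$$
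Then $\|w\|_{C^s(\mathbb R^d)}\le e^{CK}$. For $x\in Q$, the cutoff equals $1$ on the support of $p_x$, so $\int p_x\,\partial_1w=Y(x)$.

Let $u=2(1+e^{-C_3K}w)^{1/r}$. On $[-\frac12,\frac12]$, the derivatives of $(1+z)^{1/r}$ of order at most $s$ are bounded uniformly in $r$. Hence $\|u\|_{C^s}\le5/2$ for a large constant $C_3$ independent of $r$, $\kappa_0$ and $B$. The tested residual of $u$ is exactly $2^re^{-C_3K}Y$. By (10), it satisfies (9) with strict inequalities.

Networks with one hidden tanh layer approximate any smooth function in the $C^s$ norm on compact sets [23, Theorem 4.1]. Both losses are continuous in this norm. So a network of class (V) satisfies (9).

*Step 4: realization in setting (P).* We use a Fourier representation by ridge functions, as in [24]. Let $\omega=\|\xi\|_1/\lambda\in[6K,CK]$ and
$$\psi(\omega)=\int_{\mathbb R}\operatorname{sech}^2(b)\,e^{i\omega b}\,db=\frac{\pi\omega}{\sinh(\pi\omega/2)}\ge e^{-CK}.$$
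Then
$$e^{i\xi\cdot x}=\int_{\mathbb R}\frac{\omega e^{i\omega b}}{\xi_1\psi(\omega)}\,\partial_1\tanh\Big(\frac{\xi\cdot x}\omega-b\Big)\,db,\qquad\|\xi/\omega\|_1=\lambda.$$
Insert this into (11). On $Q$, the range $|b|>\lambda+K^2$ contributes at most $e^{CK-2K^2}$. Approximate the remaining integral by a finite sum. We obtain a network $w$ with $\|W_1\|_{\infty\to\infty}\le\lambda$, no output bias, outer weights of $\ell^1$ norm at most $e^{C_3K}$, and $\sup_Q|\partial_1w-Y|\le e^{-K^2}$.

Since $t\le2K/\kappa_0$ and $K$ is large, this error is at most $e^{-t-5}\|Y\|_\mu$. Therefore
$$\|\partial_1w\|_\mu\ge\tfrac12\|Y\|_\mu,\qquad\|\partial_1w\|_N\le4e^{-t-5}\|\partial_1w\|_\mu.$$
The network $u=2+e^{-C_3K}w/r$ belongs to class (P). Its residual is $e^{-C_3K}u^{r-1}\partial_1w$, and $|u-2|\le1/r$ implies $2^{r-2}\le u^{r-1}\le2^r$. Hence $\mathcal L\ge4^re^{-CK}$ and $\hat{\mathcal L}\le256e^{-2t-10}\mathcal L$, which gives (9).

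**Part (c).** Keep $K=\lfloor\kappa_0k\rfloor$ and put $\Omega=cK^2$. By Lemma 13 with $\eta=0$, for large $K$ the set
$$\Xi=\{\xi:\Omega\le|\xi|\le2\Omega,\ \xi_1\ge|\xi|/2,\ |\hat p(\xi/c)|\ge e^{-3K}\}$$
has measure at least $\Omega^d/C$. By averaging, some translate of $2\pi\mathbb Z^d$ contains at least $|\Xi|/(2\pi)^d$ points of $\Xi$. This number exceeds $N$ if $\kappa$ is small.

Choose $N+1$ of these frequencies. Their exponentials are orthonormal in $L^2(Q)$, so some combination of unit norm vanishes at all the $x_n$. Its real or imaginary part $Y$ satisfies $\|Y\|_N=0$ and $\|Y\|_\mu^2\ge1/(2\mu_0)$. It has the form (11) with $\tau=0$, where $\nu$ is supported in $\Xi$ and has total variation at most $\sqrt{N+1}\le e^{CK}$.

The construction of $w$ and $u$ in Step 3 applies to this $\nu$. It gives a smooth $u$ with $\|u\|_{C^s}\le5/2$, zero training loss, and test loss at least $4^re^{-CK}\ge4\epsilon$. Approximating $u$ by networks in the $C^s$ norm completes the proof. $\Box$
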